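# UNDERSTANDING THE LIMITS OF LOSS LANDSCAPE ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A common way to explain why a network can be trained is to show that its loss has a noticeable gradient wherever it predicts badly. We ask whether every problem that is efficiently learnable from statistical queries has some efficient architecture and loss with this property. Assuming indistinguishability obfuscation and standard auxiliary primitives, the answer is no. We construct a concept class that is efficiently learnable from statistical queries under every input distribution. Yet for every efficient smooth per-example loss chosen before the distribution, and every inverse-polynomial tolerance, some target and distribution produce an approximate stationary point of the population loss that predicts at chance level. Two unconditional results accompany this separation. For a teacher attending to one of $p$ coordinates, $O(\log p)$ queries can suffice while every normalized smooth loss has a useless point with gradient $O(p^{-1/4})$. If evaluation time is unrestricted, a two-step attention model with polynomially many parameters turns any deterministic statistical query algorithm into a landscape without bad stationary points.

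## 1 INTRODUCTION

Landscape analysis studies training without following the optimizer. One shows that the population gradient is bounded away from zero at every bad parameter, and then transfers the bound to the empirical loss (Mei et al., 2018). The conclusion holds for every initialization. When the natural loss lacks this property, one tries to design another loss that has it (Ge et al., 2018).

The paper *Understanding Attention Mechanisms* (UAM below) applies this method to global, self- and recurrent attention. Its gradient bounds rest on assumptions saying that a large residual correlates with some derivative of the model. It argues that these assumptions are mild, and that a well-designed attention mechanism leads to good stationary points. This raises the question of how much design can achieve. Can the gradient bound always be arranged, without knowing the input distribution, when the problem is learnable from noisy gradients?

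Earlier work points toward a positive answer. The standard examples of plateaus for all architectures, such as parities (Shalev-Shwartz et al., 2017), are hard for all statistical query (SQ) algorithms (Kearns, 1998). Every efficient SQ algorithm can be simulated by stochastic gradient descent on a suitable network from a prescribed initialization (Abbe et al., 2021, extending Abbe & Sandon, 2020). Closest to our question, Feldman (2012) showed that under a fixed input distribution, every SQ-learnable class admits a local search that noticeably improves the square loss of every bad hypothesis. He did not know how to extend this method to unknown distributions. In the converse direction, Furman et al. (2026) show that a guarantee about local minima can coexist with worst-case hardness.

Our main result gives a negative answer under cryptographic assumptions. We construct a class that is efficiently SQ-learnable under every distribution, but has unavoidable plateaus for every efficient smooth loss that averages over single examples (Theorem 2). The result extends to second-order stationarity, norm constraints and strictly improving local search. It grows out of an unconditional lower bound for a global attention teacher (Theorem 1). We also prove that the computational restriction is necessary, by constructing an inefficient but polynomial-dimensional attention landscape for every deterministic SQ algorithm (Theorem 3).

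We use several existing ideas. The hard class resembles the encrypted thresholds of Bun & Zhandry (2016), and we borrow their use of zero-knowledge proofs to exclude malformed inputs. Hiding an index in an obfuscated program follows Boneh & Zhandry (2014) and uses punctured programming (Sahai & Waters, 2014). The offset that separates thresholds comes from Naor (1991). The conflict between bounded potentials and long martingales is classical in Banach space theory (Pisier, 1975). Theorem 3 answers queries from a Gibbs distribution, as in Hardt & Rothblum (2010) and Feldman (2017). Private data release shows a similar contrast between information-theoretic possibility and cryptographic hardness (Dwork et al., 2009).

## 2 LANDSCAPES AND LEARNERS

Examples are pairs $(x,y)\in\{\pm1\}^p\times\{\pm1\}$. A *landscape* consists of a loss $\ell(w;x,y)$ and a predictor $f_w(x)\in[-1,1]$, with parameters $w\in\mathbb R^m$. Both are fixed before the distribution $P$ of the examples. The objective is

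$$F_P(w)=\mathbb E_P\,\ell(w;x,y).$$

We require no relation between $\ell$ and $f_w$. The loss may include regularizers, auxiliary heads and unsupervised terms.

**Definition 1.** *A point $w$ is $\delta$-stationary if $\|\nabla F_P(w)\|\le\delta$. It is $\delta$-uninformative if $|\mathbb E_P[yf_w(x)]|\le\delta$. A landscape is $\delta$-benign for a family of distributions if, for each $P$ in the family, every $\delta$-stationary point satisfies $\mathbb E_P(f_w(x)-y)^2\le1/2$.*

A $\delta$-uninformative point has prediction error at least $1-2\delta$, while the zero predictor has error $1$. A quantitative property of this kind is what the proofs in UAM establish, and it is what yields a bound on training time.

An *SQ algorithm* with tolerance $\tau\in(0,1]$ adaptively chooses functions $\phi(x,y)\in[-1,1]$. For each it receives an arbitrary number within $\tau$ of $\mathbb E_P\phi$. It then outputs a predictor with values in $[-1,1]$.

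We use the following assumptions, with $M\ge1$. They are discussed in Appendix A.

(A1) For every example, $\ell\ge0$, $\ell(0;x,y)\le M$, and $\nabla_w\ell$ is $M$-Lipschitz.

(A2) For every example, $\nabla_w^2\ell$ exists and is $M$-Lipschitz.

(A3) The landscapes form a family with $m,M\le\mathrm{poly}(p)$. At rational points of polynomial bit length, polynomial-size circuits compute $f_w$, $\ell$ and its assumed derivatives to any inverse-polynomial accuracy.

(A4) There exist indistinguishability obfuscation, puncturable pseudorandom functions, perfectly binding commitments and perfectly sound noninteractive zero-knowledge proofs, all secure against polynomial-size circuits.

## 3 LOSS LANDSCAPE ANALYSES

### 3.1 An unconditional bound for a global attention teacher

For $u\in\{\pm1\}^p$ and $0\le t\le p$, let $D_{u,t}$ be the input distribution whose first $t$ coordinates agree with $u$ and whose other coordinates are independent uniform signs. For $t<p$, let $P_{u,t}$ attach the label $y=x_{t+1}$.

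The teacher is a global attention mask with one nonzero entry, placed on the first coordinate that varies. Since $|\mathbb E x_s|$ is $1$ for $s\le t$ and $0$ otherwise, binary search finds the teacher with $\lceil\log_2p\rceil$ queries of tolerance $1/3$.

**Theorem 1.** *For every landscape satisfying (A1), with any number of parameters and any evaluation cost, there exist $u,t,w$ such that, for $P=P_{u,t}$,*

$$\|\nabla F_P(w)\|\le5Mp^{-1/4},\qquad |\mathbb E_P[yf_w(x)]|\le4p^{-1/4}.$$

**Remark:** For large $p$, a $\delta$-benign landscape for this family needs $M/\delta\ge p^{1/4}/5$. This ratio is exponential in the number of queries that solve the problem. We do not claim that the exponent $1/4$ is optimal.

The proof moves $t$ forward while training on random labels. On average over the unseen part of $u$, moving $t$ does not change the loss. A benign landscape would keep offering noticeable descent as $t$ moves, and a nonnegative loss cannot do so indefinitely.

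### 3.2 A learnable class with no efficient benign landscape

Theorem 1 concerns a particular family of distributions, and its bound is polynomial in the input length. Our main result removes both limitations. We replace the long input by a short obfuscated program that computes its coordinates.

**Theorem 2.** *Under (A4), there are classes $\mathcal C_\kappa$ of polynomial-size Boolean circuits on $p=\mathrm{poly}(\kappa)$ bits with the following properties.*

*(a) For every $\epsilon\in(0,1)$, a deterministic polynomial-time SQ algorithm learns $\mathcal C_\kappa$ to classification error $\epsilon$ under every input distribution. It uses $\mathrm{poly}(\kappa)$ queries of tolerance $\epsilon/10$.*

*(b) Take any family of landscapes satisfying (A1) and (A3), and any $\delta=1/\mathrm{poly}(\kappa)$. For all large $\kappa$, there are a distribution $P$, labeled by a member of $\mathcal C_\kappa$ and samplable by a polynomial-size circuit, and a point $w$ that is $\delta$-stationary and $\delta$-uninformative for $P$. Under (A2), one can also require $\nabla^2F_P(w)\succeq-\delta I$.*

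**Remark:** By part (a) and the SQ simulation theorem of Abbe et al. (2021), mini-batch SGD with gradient precision $\Theta(\epsilon)$ learns this class on a polynomial-size network from a prescribed initialization. Part (b) says that no efficient smooth landscape explains its learnability.

The bad point does not depend on a training sample, and its per-example gradients are polynomially bounded. By Chebyshev's inequality, for every $n$ above some polynomial, it is $2\delta$-stationary for the empirical loss on $n$ examples with probability at least $0.99$. More data therefore does not remove it.

### 3.3 Recurrent attention without computational limits

The next result shows that Theorem 2 fails if evaluation cost is ignored. The model takes two glimpses at a memory whose values are statistical queries. Only its query vector is trained.

**Theorem 3.** *Let $\mathcal A$ be a deterministic SQ algorithm making $q$ queries of tolerance $\tau$. There are a landscape satisfying (A1) and a number $\delta>0$, with*

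$$m,\ M,\ 1/\delta\le\mathrm{poly}(p,q,1/\tau),$$

*such that the following holds for every distribution $P$. At every $\delta$-stationary point, $f_w$ is an output of $\mathcal A$ on answers that are all within $\tau$ of their true values under $P$.*

**Remark:** The loss is a scaled negative log-likelihood with weight decay. It contains a sum over all examples, and we do not claim that it satisfies (A3). Theorem 1 shows that a polynomial dependence on $p$ cannot be avoided.

### 3.4 Discussion: scope of the lower bounds

The bad points are approximate stationary points, and their gradients need not vanish exactly. They obstruct guarantees that hold from every initialization, but a random initialization may avoid them. The lower bounds do not cover models built from samples of the input distribution, losses that couple several examples, or empirical losses on samples that are small relative to the model. The class in Theorem 2 is artificial.

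## 4 ON OTHER DESCENT METHODS

Theorem 2(b) follows from a statement that needs no smoothness.

**Definition 2.** *An efficient descent rule has states $w$ of polynomial bit length, an initial state $w_0$, and numbers $B\ge M\ge1\ge\gamma>0$ with $B/\gamma\le\mathrm{poly}(\kappa)$. Polynomial-size circuits compute:*

- *a loss $\ell(w;x,y)\in[0,B]$ with $\ell(w_0;x,y)\le M$, and a predictor $f_w(x)\in[-1,1]$;*
- *a vector of statistics $S(w;x,y)$ with $\|S\|\le B$;*
- *an update $U(w,\hat S)$, which either halts or returns a state $w'$.*

*For every distribution $P$, whenever $\|\hat S-\mathbb E_PS(w;\cdot)\|\le\gamma$ and $U$ returns $w'$, we require $F_P(w')\le F_P(w)-\gamma$.*

**Theorem 4.** *Under (A4), take any efficient descent rule. For all large $\kappa$, there are a distribution $P$ as in Theorem 2(b), a $\gamma$-uninformative state $w$, and an estimate with $\|\hat S-\mathbb E_PS(w;\cdot)\|\le\gamma$ on which $U(w,\hat S)$ halts. The state $w$ is reachable from $w_0$ in fewer than $T=\lceil8M/\gamma\rceil$ updates.*

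### 4.1 On constraints

UAM bounds the weights and places the mask in a box or simplex. Such constraints do not remove the obstruction.

**Corollary 1.** *Assume (A3) and (A4). Let $\Theta$ be a product of Euclidean balls, boxes and simplices with polynomial-size rational descriptions. On $\Theta$, suppose that $0\le\ell\le M$, $\|\nabla\ell\|\le M$, and $\nabla\ell$ is $M$-Lipschitz. Then the first-order conclusion of Theorem 2(b) holds with $w\in\Theta$, where stationarity means*

$$M\,\|w-\mathrm{proj}_\Theta(w-\nabla F_P(w)/M)\|\le\delta.$$

### 4.2 On local search

**Corollary 2.** *Assume (A4). Let states be strings of polynomial length. Suppose that polynomial-size circuits compute a predictor, a loss in $[0,\mathrm{poly}(\kappa)]$, and a list of neighbors of each state. For every $\delta=1/\mathrm{poly}(\kappa)$ and all large $\kappa$, some $P$ as in Theorem 2(b) has a $\delta$-uninformative state none of whose neighbors lowers $F_P$ by more than $\delta$.*

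Thus, under (A4), strictly improving local search of the kind found by Feldman (2012) does not extend to all distribution-free SQ-learnable classes with polynomial-size representations. The corollary does not address searches that make neutral moves.

## 5 CONCLUSIONS

With unrestricted evaluation time, attention can give every deterministic SQ algorithm a polynomial-dimensional landscape whose stationary points reproduce it. With polynomial evaluation time and an unknown input distribution, no per-example smooth loss achieves this in general, assuming (A4). Gradient lower bounds are therefore a substantive hypothesis even for efficiently SQ-learnable classes. It remains open whether a natural class, or one built from one-way functions alone, gives the same separation.

# Appendices

Section A discusses the assumptions, Section B constructs the class, and Section C contains the proofs.

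## A JUSTIFICATION OF ASSUMPTIONS (A1)–(A4)

Assumptions (A1) and (A2) are the usual conditions for finding first- and second-order stationary points. Some normalization is needed, since multiplying a loss by a constant multiplies its gradients. Assumption (A3) says that a training step is efficient.

In (A4), *indistinguishable* means that every polynomial-size circuit family has distinguishing advantage $\kappa^{-\omega(1)}$. We write $\mathrm{negl}$ for such quantities. The primitives are as follows.

1. A randomized polynomial-time obfuscator $\mathcal O$ always preserves the function computed by a circuit. Obfuscations of equivalent circuits of equal size are indistinguishable. Jain et al. (2021) construct one from well-studied subexponential assumptions.
2. A puncturable pseudorandom function $G_K$ has $\kappa$-bit keys. A key punctured at $r$ evaluates $G_K$ everywhere except at $r$. Given that key, $G_K(r)$ is indistinguishable from uniform. One-way functions suffice (see Sahai & Waters, 2014).
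3. A commitment determines its message, and commitments to two messages of equal length are indistinguishable.
4. The proof system for NP is perfectly complete and perfectly sound for honestly generated reference strings. The reference string and polynomially many proofs can be simulated indistinguishably without witnesses.

The last two primitives exist under the decisional linear assumption (Groth et al., 2012).

## B CONSTRUCTION OF THE CLASS

Let $G_K$ map $\kappa$-bit positions to the field $\mathbb F$ with $2^{5\kappa}$ elements. Identify each integer $1\le t<2^\kappa$ with a nonzero field element through its binary expansion. Call $\rho\in\mathbb F$ *separating* if

$$G_k(s)+t\rho\ne0,\qquad G_k(s)+t\rho\ne G_{k'}(s)+t'\rho\tag{1}$$

for all $k,k',s$ and $t\ne t'$. The differences $t-t'$ take fewer than $2^\kappa$ field values, so (1) excludes at most $2^{3\kappa}+2^{4\kappa}$ elements. A separating element therefore exists.

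For $L<2^\kappa$ and $s,t\in\{1,\dots,L\}$, define a circuit with *threshold* $t$:

$$C_{K,k,t}(s)=\begin{cases}G_K(s),&s\le t,\\ G_K(s)+G_k(s)+t\rho,&s>t.\end{cases}$$

All circuits, including those in Lemma 1, are padded to one size polynomial in $\kappa$. This size does not depend on $L$.

A *tag* consists of $L$, a separating $\rho$, an honest reference string, and a commitment to a key $K$. An input encodes a tag, a circuit $\Pi$ and a proof. It is *valid* for a given tag if it carries that tag and its proof is accepted for this statement: $\Pi$ is an output of $\mathcal O(C_{K,k,t})$ for the committed key $K$ and some $k,t$.

The class $\mathcal C_\kappa$ has one concept for each tag and each $t^*\in\{1,\dots,L\}$. It labels an input $+1$ exactly when the input is valid and $\Pi(t^*)=G_K(t^*)$.

By soundness, binding and correctness, every valid input computes some $C_{K,k,t}$. By (1), its threshold is unique, and it is positive exactly when $t\ge t^*$. Condition (1) also gives:

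$$\text{valid inputs with thresholds }t\ne t'\text{ agree at }s\text{ only if }s\le\min(t,t').\tag{2}$$

For the hard distributions, fix $L$ and $\rho$. Draw $K$, the commitment and the reference string honestly, and call all this randomness the *secret*. Given the secret, let $D_t$ generate a valid input with threshold $t$, using a fresh key $k$ and fresh coins for the obfuscation and the proof.

The next lemma says that a single input with a larger threshold goes unnoticed.

**Lemma 1.** *Let $L,N\le\mathrm{poly}(\kappa)$ and $t_1,\dots,t_N\le t<L$. Draw the secret. Then draw $x_i\sim D_{t_i}$, $x\sim D_t$ and $x'\sim D_{t+1}$ independently. For every polynomial-size circuit $\Psi$ with polynomially bounded real output,*

$$|\mathbb E\Psi(x_1,\dots,x_N,x)-\mathbb E\Psi(x_1,\dots,x_N,x')|\le\mathrm{negl}.$$

*For fixed polynomial bounds, this holds uniformly over $\Psi$ and the thresholds.*

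*Proof.* It suffices to show that the two tuples are indistinguishable. In both, first simulate the reference string and all proofs. Then replace the commitment by a commitment to zero. The keys now enter only through the obfuscated circuits.

For $t\le r\le L$, let $H_r$ compute $C_{K,k,t+1}$ at positions $s\le r$ and $C_{K,k,t}$ elsewhere. Then $H_t$ is equivalent to $C_{K,k,t}$, and $H_L$ is equivalent to $C_{K,k,t+1}$. We show that the last circuit can be changed from $H_{r-1}$ to $H_r$, for each $r>t$.

In each of the two tuples, puncture all keys at $r$ and hardwire each circuit's value at $r$. The functions are unchanged, so obfuscation hides this modification. Since $H_{r-1}$ and $H_r$ agree away from $r$, we can use the same code for both, apart from the hardwired value.

By puncturable security, we may replace $G_K(r)$, $G_k(r)$ and all $G_{k_i}(r)$ by independent uniform elements $a,b,b_i$. The first $N$ hardwired values become $a+b_i+t_i\rho$, because $t_i<r$. The last is $a$, or $a+b$ plus a constant. In either case the $N+1$ values are independent and uniform, so the two tuples now have the same law.

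There are polynomially many hybrids. Uniformity follows by taking the worst choice for each $\kappa$, since security holds against nonuniform circuits. $\square$

## C PROOFS

### C.1 Proof of Theorem 1

Let $N_{u,t}$ be $D_{u,t}$ with an independent uniform label, and put $\bar\ell(w;x)=\frac12\sum_y\ell(w;x,y)$. Set $W=\lfloor\sqrt p\rfloor\ge\sqrt p/2$. Draw $u$ uniformly. For $k=1,\dots,W$, draw $t_k$ independently and uniformly from $J_k=\{(k-1)W,\dots,kW-1\}$. Define

$$w_0=0,\qquad g_k=\nabla F_{N_{u,t_k}}(w_{k-1}),\qquad w_k=w_{k-1}-g_k/M.$$

**a. The gradient with random labels.** Condition on all the $t_j$. The distribution $D_{u,t_k}$ is the conditional law of $u$ given its first $t_k$ coordinates, and these coordinates determine $w_{k-1}$ and $w_k$. Taking expectations in the descent inequality for smooth functions gives

$$\mathbb E\bar\ell(w_k;u)\le\mathbb E\bar\ell(w_{k-1};u)-\frac{\mathbb E\|g_k\|^2}{2M}.$$

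Hence $\mathbb E\bar\ell(w_k;u)\le M$ for all $k$, and $\sum_k\mathbb E\|g_k\|^2\le2M^2$.

**b. The effect of the true labels.** Fix $k$, write $w=w_{k-1}$, and put

$$V(x)=\big(\nabla\ell(w;x,1),\ \nabla\ell(w;x,-1),\ Mf_w(x)\big).$$

A nonnegative $M$-smooth function satisfies $\|\nabla\ell\|^2\le2M\ell$. Thus $\mathbb E\|V(u)\|^2\le5M^2$. Given $t_1,\dots,t_{k-1}$, the vectors

$$\Delta_t=\mathbb E_{D_{u,t+1}}V-\mathbb E_{D_{u,t}}V=u_{t+1}\,\mathbb E_{D_{u,t}}[x_{t+1}V(x)],\qquad t\in J_k,$$

are increments of the Doob martingale of $V(u)$. They are orthogonal, and $t_k$ is independent of $(u,w)$. Therefore $\mathbb E\|\Delta_{t_k}\|^2\le5M^2/W$.

Averaging over $k$, we obtain an outcome with

$$\|g_k\|^2+\|\Delta_{t_k}\|^2\le7M^2/W\le14M^2/\sqrt p.$$

For any function $h$,

$$\mathbb E_{P_{u,t}}h-\mathbb E_{N_{u,t}}h=\tfrac12\,\mathbb E_{D_{u,t}}\big[x_{t+1}(h(x,1)-h(x,-1))\big].$$

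With $P=P_{u,t_k}$, this gives

$$\|\nabla F_P(w)\|\le\|g_k\|+\|\Delta_{t_k}\|/\sqrt2\le\sqrt{21}\,Mp^{-1/4}.$$

The last coordinate of $\Delta_{t_k}$ is $\pm M\,\mathbb E_P[yf_w]$. So this correlation is at most $\sqrt{14}\,p^{-1/4}$ in absolute value. $\square$

### C.2 Proof of Theorem 2

**a. The learner.** Put $\tau=\epsilon/10$ and query $\Pr[y=1]$. If the answer is at most $5\tau$, output the constant $-1$. Otherwise $\Pr[y=1]>4\tau$.

If a sign $\sigma(x)$ is constant on positive inputs, its value is the sign of the answer to the query $\mathbf 1\{y=1\}\sigma(x)$. Use this rule to read the tag. The learner can then test validity.

Now run a binary search for $t^*$. At the midpoint $s$, apply the same rule to the bits of $\Pi(s)$, obtaining a string $a$. These queries are set to zero on invalid inputs. Let $h$ accept exactly the valid inputs with $\Pi(s)=a$. Query

$$e_+=\Pr[y=1,\ h=-1],\qquad e_-=\Pr[y=-1,\ h=1].$$

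There are three cases.

1. *The answer for $e_+$ exceeds $\tau$.* Then $e_+>0$. If $s\le t^*$, all positive inputs would have $\Pi(s)=G_K(s)=a$. Hence $s>t^*$.
2. *The answer for $e_+$ is at most $\tau$, and that for $e_-$ exceeds $\tau$.* Then $e_+\le2\tau<\Pr[y=1]$ and $e_->0$. So $h$ accepts a positive input and a valid negative input. By (2), $s<t^*$.
3. *Both answers are at most $\tau$.* Output $h$, whose error is at most $4\tau$.

The interval always contains $t^*$, so the third case occurs within $\kappa$ rounds.

**b. The landscape.** We apply Theorem 4, which is proved independently in Section C.4. Assume $\delta\le1$ and set

$$\eta=\frac{\delta}{4M},\qquad\gamma=\frac{\delta^3}{1000M^2},\qquad T=\lceil8M/\gamma\rceil.$$

The states are the points of a fine rational grid in the ball of radius $T+1$, with $w_0=0$. On this ball, (A1) bounds $\ell$ and its derivatives by a polynomial. Let $S$ consist of $\nabla\ell$ and, under (A2), $\nabla^2\ell$.

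Use circuits that approximate $\ell$, $f_w$ and $S$ within $\gamma$, preserving the range conditions of Definition 2. A $\gamma$-accurate estimate $(\hat g,\hat H)$ is then within $2\gamma$ of the true derivatives of $F_P$. The update halts if $\|w\|>T$, and otherwise acts as follows.

1. If $\|\hat g\|>\delta/2$, move by $-\eta\hat g/\|\hat g\|$. The objective decreases by at least $\eta\delta/4-M\eta^2/2=\delta^2/(32M)$.
2. Otherwise, under (A2), check whether $\hat H$ has an eigenvalue below $-\delta/2$. If so, compute a unit vector $v$ with $v^\top\hat Hv\le-\delta/3$ and $\langle\hat g,v\rangle\le0$, and move by $\eta v$. The objective decreases by at least
$$\frac{\eta^2\delta}{8}-\frac{M\eta^3}{6}-2\gamma\eta\ge\frac{\delta^3}{192M^2}-\frac\gamma2.$$
3. If neither step applies, halt.

Both decreases exceed $4\gamma$. Approximating the loss costs at most $2\gamma$, and rounding to a fine enough grid costs at most $\gamma$. This is therefore an efficient descent rule.

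Theorem 4 gives a halting state reachable in fewer than $T$ steps, each of length below $1$. It must halt in the third case. Its true gradient has norm at most $\delta/2+2\gamma\le\delta$. Under (A2), its true Hessian is at least $-\delta I$. Its correlation with the label is at most $2\gamma\le\delta$ in absolute value. $\square$

### C.3 Proof of Theorem 3

**a. A smooth list of runs.** Put $\Delta=\tau/(8q)$. For an offset $o\in\{0,\dots,2q-1\}^q$ and a distribution $Q$, run $\mathcal A$ as follows. Answer its $i$th query $\phi_i$ by rounding $\mathbb E_Q\phi_i$ down to the grid $\frac\tau2(\mathbb Z+\frac{o_i}{2q})$. The *margin* of this query is the distance from $\mathbb E_Q\phi_i$ to that grid.

Let $\Phi$ contain all queries of all such runs, together with their negatives. Then $|\Phi|\le2^b$ with $b=O(q\log(2q/\tau))$.

For a uniform offset, $o_i$ is independent of $\phi_i$, and at most one of its values gives margin below $\Delta$. Thus all margins are at least $\Delta$ with probability at least $1/2$.

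By Hoeffding's inequality, every $Q$ agrees within $\Delta/2$ on all of $\Phi$ with an empirical distribution on $O(b/\Delta^2)$ examples. A union bound gives $J=O(pb/\Delta^2)$ offsets such that each of these empirical distributions has a run with all margins at least $\Delta$. Moving all expectations by at most $\Delta/2$ leaves that run unchanged. Hence every $Q$ has, among its $J$ runs, one with all margins at least $\Delta/2$.

Set $\beta=8(p+1)/\tau$. For a function $\psi$ of examples, let $Q_\psi\propto e^{\beta\psi}$. Take a smooth step $\chi$ that is $0$ below $\Delta/4$ and $1$ above $\Delta/2$. Let $\omega_j(\psi)$ be the product of $\chi$ over the margins of run $j$ on $Q_\psi$. Define

$$c_\phi(\psi)=\sum_{j\le J}\omega_j(\psi)\,\mathbf 1\{\text{run }j\text{ asks }\phi\text{ or }-\phi\},\qquad\phi\in\Phi.$$

The map $c$ is smooth. Indeed, a run whose margins are all positive is locally constant. Otherwise its first zero margin makes $\omega_j$ vanish nearby.

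The vector $c$ has at most $2qJ$ nonzero entries. The first two derivatives of $\psi\mapsto\mathbb E_{Q_\psi}\phi$ in the sup norm are $O(\beta)$ and $O(\beta^2)$. So some $\Lambda=\mathrm{poly}(p,q,1/\tau)\ge1$ bounds $\|c\|_2$ and the first two derivatives of $c$, as a map from the sup norm to the Euclidean norm.

**b. The model.** Set

$$\lambda=\Big(\frac\tau{32}\Big)^2,\qquad R=\frac9\lambda,\qquad\theta=\frac{\lambda}{128\beta\Lambda},$$

$$H=\Big\lceil\frac{8R^2}{\theta^2}\Big\rceil+2qJ+1,\qquad\delta=\frac{\lambda\theta}{10H},\qquad\mu=\frac\delta{5H}.$$

Choose unit keys $k_\phi\in\mathbb R^m$ whose pairwise inner products are at most $\mu$ in absolute value. Normalized random sign vectors give $m=O(b/\mu^2)$. Any set of at most $2H$ keys has a Gram matrix of norm at most $2$.

For scores $s\in\mathbb R^\Phi$, put $v=s_+$ and $Z=1+\|v\|^2$. Define the sparse attention output

$$A(s)=\frac1Z\sum_\phi v_\phi^2\,\phi,\qquad\text{so that}\qquad\partial_\phi A=\frac{2v_\phi}{Z}(\phi-A).$$

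At every example, $|A|\le1$ and $\|\nabla A\|\le4\|v\|/Z\le2$. Differentiating once more in $v$ shows that $\nabla A$ is $8$-Lipschitz.

Let $\mathrm{cl}$ be a smooth radial $1$-Lipschitz map with bounded second derivative. Choose it to be the identity on the ball of radius $R$, with range in the ball of radius $2R$. With $z_\phi=\langle k_\phi,\mathrm{cl}(w)\rangle$, the two glimpses and the loss are

$$\psi^0=A(z-\theta\mathbf 1),\qquad\psi=A\big(z-\theta\mathbf 1+2\theta c(\psi^0)\big),$$

$$\ell(w;x,y)=-\frac1\beta\log Q_\psi(x,y)+\frac\lambda2\|w\|^2.$$

Let $f_w$ be the output of the first run with $\omega_j(\psi^0)=1$. Such a run exists by part a.

Call $\phi$ *active* if $z_\phi>\theta$ or $c_\phi(\psi^0)>0$. The Gram bound allows at most $8R^2/\theta^2$ indices with $z_\phi>\theta$, so at most $H$ indices are active.

We check (A1). Clearly $\ell\ge0$ and $\ell(0;x,y)\le3$. As a function of $z$, the likelihood term has a bounded, polynomially Lipschitz gradient supported on the active set. Given two parameters, set to zero all coordinates of $z$ outside the union of their active sets. This changes neither gradient. The Gram bound on that union then shows that $\nabla_w\ell$ is polynomially Lipschitz.

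**c. Stationary points.** Write $r(h)=\mathbb E_Ph-\mathbb E_{Q_\psi}h$ and $g_\phi=r(\phi-\psi)$, so $|g_\phi|\le4$. Let $(v^0,Z^0)$ and $(v,Z)$ belong to the first and second glimpses, and note that $v^0\le v$.

The negative derivative of the expected likelihood term with respect to $z_\phi$ is

$$a_\phi=\frac{2v_\phi g_\phi}{Z}+e_\phi,\qquad |e_\phi|\le2\cdot2\cdot2\theta\Lambda\cdot\frac{4v^0_\phi}{Z^0}\le\frac{\lambda v^0_\phi}{4Z^0}.$$

Here $e_\phi$ is the contribution through $c$. Its four factors bound $r$, $\nabla A$, the derivative of $2\theta c$, and $\partial_\phi\psi^0$.

The vector $a$ is supported on the active set and satisfies $\|a\|\le5$. Hence $\|\sum_\phi a_\phi k_\phi\|<8$. At a $\delta$-stationary point, $\lambda\|w\|<9$, so $\mathrm{cl}$ is locally the identity. Take the inner product of the gradient with $k_\phi$. The cross terms total at most $5H\mu=\delta$, so

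$$\Big|\lambda z_\phi-\frac{2v_\phi g_\phi}{Z}\Big|\le\frac{\lambda v_\phi}{4}+2\delta\qquad\text{for all }\phi.\tag{3}$$

Multiply by $v_\phi$ and sum. We have $\sum_\phi v_\phi^2g_\phi=r(\psi)\le2$ and $\langle z,v\rangle\ge\|v\|^2-2\theta\Lambda\|v\|$. Therefore

$$\tfrac34\lambda\|v\|^2\le\frac4Z+\big(2\lambda\theta\Lambda+2\delta\sqrt H\big)\|v\|\le\frac4Z+\frac\lambda4\|v\|.$$

If $\|v\|\ge1$, then $Z\le2\|v\|^2$ and this gives $\lambda Z^2\le16$. The same bound is immediate if $\|v\|<1$. Thus $\lambda Z\le4\sqrt\lambda=\tau/8$.

Let $\phi$ be a query of the run defining $f_w$, or its negative. Then $c_\phi\ge1$, so $v_\phi\ge z_\phi+\theta$. If $g_\phi\ge\lambda Z$, inequality (3) would give

$$\lambda z_\phi\ge\lambda v_\phi-2\delta\ge\lambda z_\phi+\lambda\theta-2\delta.$$

This is impossible because $2\delta<\lambda\theta$. Hence $g_\phi<\tau/8$.

The entropy of $Q_\psi$ is at most $p+1$, so the Gibbs variational identity gives $\mathbb E_{Q_\psi}\psi\ge\max\psi-(p+1)/\beta$. Thus $r(\psi)\le\tau/8$. Using both signs of $\phi$, we obtain $|r(\phi)|\le\tau/4$.

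Finally, $\|\psi-\psi^0\|_\infty\le4\theta\Lambda$, so

$$|\mathbb E_{Q_\psi}\phi-\mathbb E_{Q_{\psi^0}}\phi|\le4\beta\theta\Lambda\le\tau/8.$$

Rounding adds at most $\tau/2$. Every answer in the run is therefore within $\tau$ of its true value. $\square$

### C.4 Proof of Theorem 4

Set

$$W=\lceil16B^2/\gamma^2\rceil,\qquad n_0=\lceil32B^3/\gamma^3\rceil,\qquad L=TW+1.$$

These numbers are polynomial in $\kappa$, so $L<2^\kappa$ for large $\kappa$. Draw the secret of Section B.

Let $N_t$ be $D_t$ with an independent uniform label. Let $P_t$ be the equal mixture of $D_{t+1}$ labeled $+1$ and $D_t$ labeled $-1$. Then $P_t$ is labeled by the concept with $t^*=t+1$, and it is efficiently samplable given the secret.

For $k=1,\dots,T$, draw $t_k$ independently and uniformly from $J_k=\{(k-1)W+1,\dots,kW\}$. Let $\hat S_k$ be the mean of $S(w_{k-1};\cdot)$ over $n_0$ fresh examples from $N_{t_k}$. Put $w_k=U(w_{k-1},\hat S_k)$, or $w_k=w_{k-1}$ if $U$ halts. The process continues in either case.

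Call round $k$ *accurate* if $\hat S_k$ is within $\gamma/2$ of $\mathbb E_{N_{t_k}}S(w_{k-1};\cdot)$. By Chebyshev's inequality, a round is inaccurate with probability at most $\gamma/(8B)$.

**a. Most rounds halt.** Let $\pi_k$ be the probability that round $k$ is accurate and does not halt. Define

$$b_k=\mathbb E\,F_{N_{t_k}}(w_{k-1}),\qquad a_k=\mathbb E\,F_{N_{t_k}}(w_k),$$

where expectations include the secret. An inaccurate round raises the loss by at most $B$, so Definition 2 gives

$$a_k\le b_k-\gamma\pi_k+\gamma/8.$$

Condition on the thresholds and the random labels. Then $w_k$ is computed by a polynomial-size circuit from inputs with thresholds at most $t_k$. For each $t_k\le t<t_{k+1}$, apply Lemma 1 with $\Psi=\frac12\sum_y\ell(w_k;x,y)$. Summing these fewer than $2W$ comparisons gives $b_{k+1}\le a_k+\mathrm{negl}$.

Since $b_1\le M$ and $a_T\ge0$,

$$\frac1T\sum_k\pi_k\le\frac{M}{T\gamma}+\frac18+\mathrm{negl}\le\frac14+\mathrm{negl}.\tag{4}$$

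**b. The true labels usually have little effect.** Fix $k$ and put

$$V(x)=\big(S(w_{k-1};x,1),\ f_{w_{k-1}}(x)\big),\qquad\bar V_t=\mathbb E_{x\sim D_t}V(x),\qquad\Delta_t=\bar V_{t+1}-\bar V_t.$$

The vectors $\bar V_t$ depend on the secret and on $w_{k-1}$, and $\|V\|^2\le2B^2$.

For $t\in J_k$, apply Lemma 1 to the inputs of the earlier rounds together with one more input $x''\sim D_t$. Use the test $\Psi=\langle V(x''),V(x)\rangle$. Conditional independence gives $|\mathbb E\langle\bar V_t,\Delta_t\rangle|\le\mathrm{negl}$, and hence

$$\mathbb E\|\Delta_t\|^2\le\mathbb E\|\bar V_{t+1}\|^2-\mathbb E\|\bar V_t\|^2+\mathrm{negl}.$$

Sum over $t\in J_k$. Because $t_k$ is independent of the secret and of $w_{k-1}$,

$$\mathbb E\|\Delta_{t_k}\|^2\le\frac{2B^2}{W}+\mathrm{negl}\le\frac{\gamma^2}{8}+\mathrm{negl}.\tag{5}$$

**c. Choosing an outcome.** Pick $k$ uniformly. The round is inaccurate with probability at most $1/8$. By (4), it is accurate and does not halt with probability at most $1/4+\mathrm{negl}$. By (5), $\|\Delta_{t_k}\|>\gamma$ with probability at most $1/8+\mathrm{negl}$. For large $\kappa$, some outcome avoids all three events.

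Fix such an outcome, and set $w=w_{k-1}$, $\hat S=\hat S_k$ and $P=P_{t_k}$. The rule halts on $(w,\hat S)$. By the definitions of $P_t$ and $N_t$,

$$\big(\mathbb E_PS(w;\cdot)-\mathbb E_{N_{t_k}}S(w;\cdot),\ \ \mathbb E_P[yf_w(x)]\big)=\tfrac12\Delta_{t_k}.$$

So $\hat S$ is within $\gamma$ of $\mathbb E_PS(w;\cdot)$, and $w$ is $\gamma$-uninformative. $\square$

### C.5 Proofs of Corollaries 1 and 2

For Corollary 1, use $\gamma$ and the approximations from Section C.2, with $S=\nabla\ell$ and rational states in $\Theta$. Put $w'=\mathrm{proj}_\Theta(w-\hat g/M)$ and $d=\|w'-w\|$. Halt if $Md\le\delta/2$, and otherwise move to $w'$.

The projection inequality gives $\langle\hat g,w'-w\rangle\le-Md^2$. A move therefore lowers the objective by at least

$$Md^2/2-2\gamma d\ge\delta^2/(16M)>4\gamma,$$

which leaves room for approximation and rounding. Apply Theorem 4. Since projection is nonexpansive, the stationarity measure at the halting state is at most $\delta/2+2\gamma$, up to an arbitrarily small rounding error.

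For Corollary 2, put $\gamma=\min(\delta,1)/3$. Let $S$ list the differences $\ell(w';x,y)-\ell(w;x,y)$ over the neighbors $w'$. Move to a neighbor whose estimated difference is at most $-2\gamma$, and halt if there is none. This is an efficient descent rule. At the state given by Theorem 4, every true difference exceeds $-3\gamma$. $\square$

## REFERENCES

*Understanding Attention Mechanisms* (UAM). Manuscript.

E. Abbe, P. Kamath, E. Malach, C. Sandon, and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*, 2021. arXiv:2108.04190.

E. Abbe and C. Sandon. On the universality of deep learning. *NeurIPS*, 2020.

D. Boneh and M. Zhandry. Multiparty key exchange, efficient traitor tracing, and more from indistinguishability obfuscation. *CRYPTO*, 2014.

M. Bun and M. Zhandry. Order-revealing encryption and the hardness of private learning. *TCC*, 2016.

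C. Dwork, M. Naor, O. Reingold, G. Rothblum, and S. Vadhan. On the complexity of differentially private data release. *STOC*, 2009.

V. Feldman. A complete characterization of statistical query learning with applications to evolvability. *Journal of Computer and System Sciences*, 2012. arXiv:1002.3183.

V. Feldman. A general characterization of the statistical query complexity. *COLT*, 2017.

Z. Furman, S. Wäldchen, Y. Bei, and L. Hodgkinson. Benign loss landscapes can coexist with worst-case hardness. arXiv:2609.13057, 2026.

R. Ge, J. Lee, and T. Ma. Learning one-hidden-layer neural networks with landscape design. *ICLR*, 2018.

J. Groth, R. Ostrovsky, and A. Sahai. New techniques for noninteractive zero-knowledge. *Journal of the ACM*, 2012.

M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

A. Jain, H. Lin, and A. Sahai. Indistinguishability obfuscation from well-founded assumptions. *STOC*, 2021.

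M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

S. Mei, Y. Bai, and A. Montanari. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 2018.

M. Naor. Bit commitment using pseudorandomness. *Journal of Cryptology*, 1991.

G. Pisier. Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics*, 1975.

A. Sahai and B. Waters. How to use indistinguishability obfuscation: deniable encryption, and more. *STOC*, 2014.

S. Shalev-Shwartz, O. Shamir, and S. Shammah. Failures of gradient-based deep learning. *ICML*, 2017.
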